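# STRONG IDENTIFICATION: A REDUCTION TO FINITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Two kinds of demand can be made on an inductive inference machine. One is that it succeed on certain functions. The other is that it never settle on a wrong answer for any function in a given set $S$, including those it cannot learn. Blum and Blum [1] call a machine of the second kind *strong on* $S$; the later literature, beginning with [2], says *reliable*. They show that for the set of all partial recursive functions the second demand reduces to the first: being strong there costs exactly as much as having to identify all finite functions. Is every kind of strongness an obligation to identify certain finite functions?

We show that it is, in the model of [1], where machines are order independent and a partial function is identified by a program for any extension of it. For every set $S$ of partial functions there is a set $D$ of finite functions such that a class $C$ can be identified by a machine strong on $S$ if and only if $C\cup D$ can be identified at all (Theorem 1). In fact every machine that identifies $D$ is strong on $S$, and every machine strong on $S$ can be extended, nonuniformly, to identify $D$. When $S$ is the set of recursive functions, an oracle computes a set of finite functions with these last two properties exactly when its jump computes $\emptyset'''$ (Theorem 2).

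Strong identification has been studied through closure properties by Minicozzi [8], through computational complexity in [1, 2], and in relation to other criteria by Kinber and Zeugmann [6] and by Case, Jain and Ngo Manguelle [3]; see the survey [11]. Jain, Kötzing and Stephan [5] ask which classes can be added to every identifiable class. We fix the added set and ask which classes can accept it. The closest earlier result we know is the one from [1] just described. For strongness on the recursive functions, no set of total functions can play the part of $D$ (Example 3).

## 1. Introduction

Let $(\phi_i)$ be an acceptable Gödel numbering and $(\Phi_i)$ a complexity measure for it. We identify a partial function with its graph and call its subsets its *pieces*. A *string* $\sigma$ is a function with domain $\{0,\dots,|\sigma|-1\}$. We use the following sets:

- $P$, the partial recursive functions, and $P_\infty$, those with infinite domain;
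- $F$, the total functions;
- $R$, the total recursive functions, and $R_{01}$, the 0-1 valued ones;
- $S_{\rm finite}$, the finite functions.

An *enumeration* of a partial function $\psi$ is an infinite sequence of pairs and pause symbols $*$ whose pairs are exactly the members of $\psi$. A *machine* is a total recursive map from finite sequences of pairs and $*$'s to numbers. Following [1, Section 2], we require machines to be order independent: if the outputs converge to $i$ on one enumeration of $\psi$, they do so on every enumeration. We then write $M[\psi]\downarrow i$. By [1, Theorem 2], this requirement does not change which sets of partial recursive functions can be identified.

$M$ *identifies* $\psi$ if $M[\psi]\downarrow i$ for some $i$ with $\psi\subseteq\phi_i$. It identifies a set if it identifies each member. It is *strong on* $S$ if it identifies every $\psi\in S$ on which it converges. Minicozzi's union theorem [1, 8] says that if two subsets of $S$ can each be identified by a machine strong on $S$, then so can their union.

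**Definition.** A set $D$ of partial functions is a *test set* for $S$ if

- (T1) every machine that identifies $D$ is strong on $S$, and
- (T2) for every machine $M$ strong on $S$, some machine identifies $D$ together with all members of $S$ that $M$ identifies.

For a test set $D$ and every $C\subseteq S$ we have

$$C\text{ can be identified by a machine strong on }S\iff C\cup D\text{ can be identified.}\tag{1}$$

**Example 1.** The results of [1, Section 4] show that $S_{\rm finite}$ is a test set for $P$. It is too large to be one for $R$. A machine that identifies $S_{\rm finite}$ cannot identify arbitrarily difficult 0-1 valued functions, and some machines strong on $R$ can [1, Sections 4 and 6].

**Example 2.** For each $j$ with $\phi_j\in R_{01}$, delete from $\phi_j$ its value at $j$. Let $D_{\rm hole}$ be the resulting set. A machine identifies it by conjecturing the least argument it has not yet seen. We show in Section 5 that $D_{\rm hole}$ is a test set for $R_{01}$.

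**Example 3.** No set $D$ of total functions satisfies (1) with $S=R$ for all $C\subseteq R$.

Suppose $D$ does. Let $Z$ consist of the members of $R_{01}$ that are 0 almost everywhere. Let $Y$ consist of those $g\in R_{01}$ whose first 1 occurs at an index for $g$. The argument of [1, Example 3] shows that $Y\cup Z$ cannot be identified.

Every recursively enumerable (r.e.) set of recursive functions can be identified by a machine strong on $R$ [1, Example 1 and Section 3]. So some $M$ identifies $Z\cup D$. Write $M(\sigma)$ for its output on the string $\sigma$, fed in increasing order. Every binary string $\sigma$ has a binary extension $\sigma'$ with $M(\sigma')\ne M(\sigma)$, since $M$ identifies both $\sigma000\ldots$ and $\sigma100\ldots$. We can find $\sigma'$ by search.

Put $E(\emptyset)=\emptyset$ and $E(\rho b)=E(\rho)'\,b$ for $b=0,1$. This defines an effective one-one map $E$ from the total 0-1 valued functions onto the paths of a recursive tree. $M$ diverges on all these paths, so none is in $D$.

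Now $E(Y)\cup D$ can be identified from increasing enumerations, which suffices for recursive functions [1, Section 2]. Once the data leave the tree, follow $M$. Until then decode them, and if the first decoded 1 occurs at $x$, conjecture a program for $E(\phi_x)$.

By (1), a machine strong on $R$ identifies $E(Y)$. The same holds for the r.e. set $E(Z)$. By the union theorem $E(Y\cup Z)$ can be identified, and therefore so can $Y\cup Z$. This is a contradiction.

## 2. Cells

We first put machines in a convenient form.

A *cell* is a triple $c=(\rho,W,e)$. Here $\rho$ is a finite function, $W$ is an r.e. set of finite functions given by a program, and $e$ is a number, the *index* of $c$. A partial function $\psi$ *fits* $c$ if $\rho\subseteq\psi$ and no member of $W$ is a piece of $\psi$. Note that

$$\text{if }\psi\text{ fits }c\text{ and }\rho\subseteq\chi\subseteq\psi,\text{ then }\chi\text{ fits }c.\tag{2}$$

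The cell is *right* for $\psi$ if $\psi\subseteq\phi_e$, and *wrong* for $\psi$ otherwise. It is *sound on* $S$ if it is right for every member of $S$ that fits it.

A *list* is a recursive sequence of cells, and it is sound if all its cells are. A *void* cell is one with $\emptyset\in W$; nothing fits it. By padding with void cells, any r.e. set of cells can be made into a list.

The *table* of a finite function $\tau$ is the cell with $\rho=\tau$, with $W=\{\{p\}:p\notin\tau\}$, and with an index for $\tau$. Only $\tau$ fits it.

**Lemma 1.**

1. For every list there is a machine that converges on $\psi$ exactly when $\psi$ fits some cell of the list. It then converges to the index of the first such cell.
2. For every machine $M$ there is a list such that $M[\psi]\downarrow i$ exactly when $\psi$ fits a cell of the list with index $i$.

This restates the locking argument of [1, Section 2].

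**Proof.** 1. Begin by outputting 0. After $s$ inputs, select the first of the first $s$ cells, if any, such that the data contain $\rho$ and contain no member of $W$ enumerated within $s$ steps. If the same position in the list was selected after $s-1$ inputs, output the index of this cell. In all other cases output the previous output plus 1.

If $\psi$ fits some cell, the first such cell is selected from some time on. If not, no position is selected forever, and the output changes infinitely often.

2. Take one cell for each finite sequence $u$ whose pairs form a function. Its $\rho$ is that function and its index is $M(u)$. Its $W$ consists of the functions formed by the extensions $v$ of $u$ with $M(v)\ne M(u)$. If $\psi$ fits this cell, then $M$ converges to $M(u)$ on any enumeration of $\psi$ beginning with $u$, so $M[\psi]\downarrow M(u)$.

If $\psi$ fits no cell, every finite sequence drawn from $\psi\cup\{*\}$ has an extension of the same kind that changes the output. Alternate such extensions with the terms of a fixed enumeration of $\psi$. This gives an enumeration on which $M$ diverges. ∎

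We speak of *the machine of a list* and *the list of a machine*. The machine of a list sound on $S$ is strong on $S$. A machine is strong on $S$ exactly when its list is sound on $S$.

Call a cell *cautious* if $\phi_e$ contradicts no function that fits it. Any cell can be made cautious by adding to $W$ all $\{(x,y)\}$ such that $\phi_e(x)$ converges to a value other than $y$. This excludes only functions for which the cell is wrong. Let $L^\circ$ be the result of doing this to every cell of a list $L$.

For cautious cells $a$ and $c$, let $a\wedge c$ be a cell fit by exactly the functions that fit both. Its index is a program that runs the programs of $a$ and $c$ in parallel and returns the first answer. This is the familiar amalgamation of programs (see, e.g., [4]). Since both cells are cautious,

$$\text{if }\psi\text{ fits }a\wedge c\text{ and either }a\text{ or }c\text{ is right for }\psi,\text{ then }a\wedge c\text{ is right for }\psi.\tag{3}$$

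## 3. Test Sets of Finite Functions

**Theorem 1.** Let $S$ be any set of partial functions. There is a set $D\subseteq S_{\rm finite}$ with the following properties.

1. Every machine that identifies $D$ is strong on $S$.
2. For every machine $M$ strong on $S$, there is a machine $M'$ that identifies $D$ and every partial function that $M$ identifies.

Part 2 is more than (T2), since the functions need not belong to $S$. We do not claim that $M'$ is uniform in $M$.

**Proof.** A machine that converges wrongly on some $\psi\in S$ does so on all sufficiently large finite pieces of $\psi$. For part 1 it is enough to put one such piece in $D$.

The difficulty is that strong machines may also converge wrongly on this piece. We shall see that a strong machine can be repaired if the piece ends just when the machine has refuted all its conjectures. But the same pieces must serve for infinitely many machines, and their refutations need not occur at the same times. We therefore number the strong machines and make each one wait for those before it.

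Fix a sequence $L_0,L_1,\dots$ of lists of cautious cells, each sound on $S$, that includes $L^\circ$ for every list $L$ sound on $S$. Fix a program for each $L_k$. The sequence itself need not be effective.

For a partial function $\psi$ let
$$\psi[s]=\{(x,y)\in\psi: x<s,\ y<s\}.$$
A cell $(\rho,W,e)$ is *dead at* $s$ if some member of $W$ enumerated within $s$ steps is a piece of $\psi[s]$. It is *ready at* $s$ if $\rho\subseteq\psi[s]$ and it is not dead at $s$. The *run on* $\psi$ is the following process, which has a level for each $k\ge0$.

> "Stage $s$: Call this stage *$k$-clear* if every cell adopted at an earlier stage on a level $\le k$ is dead at $s$. For each $k$ for which the stage is $k$-clear, level $k$ *adopts* the first of the first $s$ cells of $L_k$ that is ready at $s$, if there is one. Go to stage $s+1$."

Every stage is $(-1)$-clear, and a $k$-clear stage is $(k-1)$-clear. A dead cell stays dead, and $\psi$ fits an adopted cell exactly when that cell never dies. What the levels $\le k$ do in the stages $\le s$ can be computed from $s$, $\psi[s]$ and the programs for $L_0,\dots,L_k$.

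**Definition.** A finite function $\tau$ is *$k$-safe* if there is an $s$ such that $\tau=\tau[s]$ and, in the run on $\tau$, every cell adopted before stage $s$ on a level $\le k$ is dead at $s$ or right for $\tau$.

A $k$-safe function is $l$-safe for every $l\le k$.

**Lemma 2.**

1. If $\psi$ fits a cell of $L_k$, then it fits a cell adopted on a level $\le k$ in the run on $\psi$.
2. If $\psi\in S$, then for every $k$ there are infinitely many $s$ such that $\psi[s]$ is $k$-safe.

*Proof of lemma.* 1. Suppose every cell adopted on a level $\le k$ dies. We show by induction that for each $l\le k$ there are infinitely many $l$-clear stages. This holds for $l=-1$. Suppose it holds for $l-1$ but fails for $l$. Then level $l$ makes only finitely many adoptions. Once those cells have died, every $(l-1)$-clear stage is $l$-clear, a contradiction.

Let $c$ be the first cell of $L_k$ that $\psi$ fits. Each earlier cell is never ready or eventually dead. So $c$ is the first ready cell at all late stages. Level $k$ therefore adopts $c$, which never dies. This contradicts our supposition.

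2. Let $l$ be the largest number with $-1\le l\le k$ for which there are infinitely many $l$-clear stages. The levels $l+1,\dots,k$ make only finitely many adoptions. Each cell they adopt either dies or is fit by $\psi$. In the second case it is right for $\psi$, because it is sound on $S$.

Hence at every late $l$-clear stage $s$, each cell adopted earlier on a level $\le k$ is dead or right for $\psi$. The runs on $\psi$ and on $\psi[s]$ agree through stage $s$, and a cell right for $\psi$ is right for $\psi[s]$. So $\psi[s]$ is $k$-safe. □

**Lemma 3.** Let $D\subseteq S_{\rm finite}$. Suppose that for each $k$, all but finitely many members of $D$ are $k$-safe. Then $D$ satisfies part 2 of the theorem.

*Proof of lemma.* Let $M$ be strong on $S$, let $L$ be its list, and choose $k$ with $L_k=L^\circ$. Consider all tuples $(s,\alpha,a,p,c)$ such that

- $\alpha$ is a finite function with $\alpha=\alpha[s]$;
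- $a$ is adopted at stage $s$ on a level $\le k$ in the run on $\alpha$;
- $p$ is a pair with at least one coordinate $\ge s$;
- $c$ is a cell of $L_k$.

These tuples form an r.e. set, since only $L_0,\dots,L_k$ are involved. For each tuple form a *delayed cell*, with the index of $a\wedge c$, that is fit by $\psi$ exactly when
$$\psi[s]=\alpha,\qquad p\in\psi,\qquad \psi\text{ fits }a\wedge c.$$
To obtain it from $a\wedge c$, add $\alpha\cup\{p\}$ to $\rho$, and add to $W$ each $\{q\}$ such that $q\notin\alpha$ has both coordinates below $s$. If the new $\rho$ is not a function, use a void cell.

Let $L'$ begin with the tables of the finitely many members of $D$ that are not $k$-safe. Let it continue with all tables and all delayed cells, in some effective order. Let $M'$ be its machine.

*$M'$ identifies every $\psi$ that $M$ identifies.* By Lemma 1, $\psi$ fits a cell of $L_k$, and every cell of $L_k$ that it fits is right for it. By (3), every delayed cell that it fits is right for it. The same is true of tables. It remains to see that $\psi$ fits some cell of $L'$.

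If $\psi$ is finite, it fits its table. Suppose it is infinite. By Lemma 2 it fits a cell $a$ adopted at some stage $s$ on a level $\le k$. It also contains a pair $p$ outside $\psi[s]$. So it fits a delayed cell.

*$M'$ identifies every $\tau\in D$.* If $\tau$ is not $k$-safe, the first cell it fits is its table. Suppose $\tau$ is $k$-safe, with $s^*$ as the stage in the definition. Since $\tau$ fits its table, it suffices to show that every delayed cell it fits is right for it.

Let such a cell come from $(s,\alpha,a,p,c)$. Then $p\in\tau=\tau[s^*]$, so $s<s^*$. Also $\tau[s]=\alpha$, so $a$ is adopted before stage $s^*$ in the run on $\tau$. As $\tau$ fits $a$, this cell is not dead at $s^*$. By safety it is right for $\tau$, and by (3) so is the delayed cell. □

**Lemma 4.** Suppose that for every cell $c$ not sound on $S$, there is a $\tau\in D$ that fits $c$ and for which $c$ is wrong. Then $D$ satisfies part 1 of the theorem.

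*Proof of lemma.* If $M$ is not strong on $S$, its list contains such a cell $c$. By Lemma 1, $M$ converges on the corresponding $\tau$ to the index of $c$. So $M$ does not identify $D$. □

*Construction of $D$.* Let $c_0,c_1,\dots$ be the cells that are not sound on $S$. For $c_t=(\rho,W,e)$, choose a $\psi\in S$ that fits $c_t$ and contains a pair $p\notin\phi_e$. By Lemma 2 there is an $s$ such that $\psi[s]$ contains $\rho\cup\{p\}$ and is $t$-safe. Put $\tau_t=\psi[s]$, and let $D$ consist of all the $\tau_t$.

By (2), $\tau_t$ fits $c_t$, and $c_t$ is wrong for it. So Lemma 4 applies. Also $\tau_t$ is $k$-safe whenever $t\ge k$, so Lemma 3 applies. ∎

**Corollary.** For every set $S$ of partial functions there is a $D\subseteq S_{\rm finite}$ such that (1) holds for every set $C$ of partial functions.

## 4. Degrees of Test Sets

The test set of Example 1 is recursive. For the other principal sets in [1], a test set of finite functions must be far from recursive. We regard such a test set as a set of code numbers, and write $A'$ for the Turing jump of $A$.

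**Theorem 2.**

1. Let $S$ be $R$ or $P_\infty$. An oracle $A$ computes a test set $D\subseteq S_{\rm finite}$ for $S$ if and only if $\emptyset'''\le_T A'$.
2. No test set $D\subseteq S_{\rm finite}$ for $F$ is hyperarithmetic.

In particular, $\emptyset''$ computes such a test set for $R$, and the halting problem does not.

**Proof.** We use Post's theorem, the limit lemma, and the $\Sigma^1_1$-completeness of the question whether a primitive recursive tree of strings has an infinite path [9, 10]. We also use Martin's theorem [7]: if $\emptyset''\le_T A'$, then $A$ computes a function that exceeds each recursive function at almost all arguments.

*Sufficiency in part 1.* Suppose $\emptyset'''\le_T A'$, and let $h\le_T A$ be given by Martin's theorem.

A program defines a list sound on $S$ exactly when it is total and, for all $n$ and $j$, if $\phi_j\in S$ fits the $n$th cell then that cell is right for $\phi_j$. Totality, membership in $S$ and rightness are $\Pi^0_2$ conditions, and fitting is $\Delta^0_2$. So the whole condition is $\Pi^0_3$.

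If the $k$th program defines a sound list $L$, put $L_k=L^\circ$. Otherwise let $L_k$ consist of void cells. Use this sequence in Section 3. By the limit lemma, $A$ computes guesses at a program for $L_k$ that are eventually constant and correct for each $k$. Take the final guesses as the fixed programs.

Say that a finite function $\tau$ *serves* $t=\langle j,n\rangle$ if

- $\tau$ is $t$-safe, and
- for some $s\ge n$, we have $\tau=\tau[s]$, and $\phi_j$ agrees with the characteristic function of $\tau$ on the codes of all pairs with both coordinates below $s$.

This relation is r.e., uniformly in programs for $L_0,\dots,L_t$. (Rightness for a finite function is an r.e. condition.) Let $\tau_0,\tau_1,\dots$ now be an effective one-one listing of $S_{\rm finite}$. Define $D$ as follows.

> "Step $u$: Look for a $t\le u$, not yet cancelled, such that '$\tau_u$ serves $t$' is verified within $h(u)$ steps from the current guesses at $L_0,\dots,L_t$. If there is one, put $\tau_u$ in $D$ and cancel the least such $t$. Otherwise leave $\tau_u$ out. Go to step $u+1$."

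Clearly $D\le_T A$.

Fix $k$. Only finitely many members enter $D$ before the guesses at $L_0,\dots,L_k$ have settled, and at most $k$ members cancel a number below $k$. Every other member is $k$-safe, since the levels $\le k$ of a run do not depend on the higher levels. Lemma 3 gives (T2).

Next suppose $\phi_j$ is the characteristic function of the graph of some $\psi\in S$. We claim that each $t=\langle j,n\rangle$ is cancelled. Since $\psi$ is infinite, Lemma 2 shows that the r.e. set of $u$ such that $\tau_u$ serves $t$ is infinite. Choose an infinite recursive subset $U$. The verification time from the final programs, taken to be 0 outside $U$, is a recursive function of $u$. So it is below $h(u)$ for almost all $u$. At all late steps the guesses at $L_0,\dots,L_t$ are final and no number below $t$ is cancelled. Hence $t$ is cancelled by some step $u\in U$, as claimed.

Thus for every $\psi\in S$ with recursive graph, $D$ contains $\psi[s]$ for arbitrarily large $s$.

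Let $c=(\rho,W,e)$ be unsound, and let $\psi\in S$ fit $c$ and contain a pair $p\notin\phi_e$. There is a $\chi\in S$ with recursive graph such that $\rho\cup\{p\}\subseteq\chi\subseteq\psi$. For $S=R$, take $\chi=\psi$. For $S=P_\infty$, add $\rho\cup\{p\}$ to an infinite recursive subset of $\psi$. For all large $s$, $\chi[s]$ fits $c$ and $c$ is wrong for it. Lemma 4 gives (T1).

*Necessity in part 1, and part 2.* Let $S$ be any of $R$, $P_\infty$, $F$. Then $R\subseteq S$, and all members of $S$ are infinite. Let $D\subseteq S_{\rm finite}$ be a test set for $S$.

Let $T$ be a recursive tree of strings. Call a partial function $\chi$ a *$T$-function* if each value $\chi(x)$ codes a string of length $x$ in $T$, and these strings are pairwise comparable. This is decidable for finite $\chi$, and $\chi$ is a $T$-function exactly when all its finite pieces are. An infinite $T$-function determines a path through $T$. Conversely, a path $X$ gives a total $T$-function $g_X$, whose value at $x$ codes the first $x$ terms of $X$.

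Say that $D$ *meets $T$ above* the string $\sigma$ if some $\tau\in D$ contains $\sigma$ and $\tau\setminus\sigma$ is a $T$-function.

**Lemma 5.**

1. If $T$ has a recursive path, or if $S=F$ and $T$ has any path, then $D$ meets $T$ above every string.
2. If $T$ has no path, there is a string above which $D$ does not meet $T$.

*Proof of lemma.* 1. Let $X$ be the path, and suppose $D$ does not meet $T$ above $\sigma$. Let $c$ be a cell, with an index for the empty function, that is fit by $\psi$ exactly when $\sigma\subseteq\psi$ and $\psi\setminus\sigma$ is a $T$-function. Consider the machine of the list consisting of $c$ followed by all tables.

No member of $D$ fits $c$, so this machine identifies $D$. But it converges wrongly on the function that begins with $\sigma$ and agrees with $g_X$ thereafter. That function is in $S$, contrary to (T1).

2. Suppose $T$ has no path and $D$ meets $T$ above every string. Let $G_0,G_1,\dots$ be an effective listing of the partial recursive maps on finite sequences. For each $d$ we build strings $\sigma_k$ and finite sequences $u_k$, such that the pairs in $u_k$ are exactly those of $\sigma_k$.

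> "Let $\sigma_0$ and $u_0$ be empty, and go to step 0.
>
> Step $k$: Put $n=|\sigma_k|$. Try $s=n+1,n+2,\dots$ until there are a bit $b$, a $T$-function $\chi=\chi[s]$ with all arguments greater than $n$, and a sequence $v$ of at most $s$ terms from $\sigma_k\cup\{(n,b)\}\cup\chi\cup\{*\}$, such that $G_d(u_k)$ and $G_d(u_kv)$ halt within $s$ steps with different values.
>
> Call the successful number $s_k$. Let $\sigma_{k+1}$ be the string of length $s_k$ that contains $\sigma_k\cup\{(n,b)\}\cup\chi$ and has the value $s_k$ at all remaining places. Let $u_{k+1}$ be $u_kv$ followed by the pairs of $\sigma_{k+1}$. Go to step $k+1$."

Each try is a finite search. Let $f_d$ be the union of the strings constructed. Let $c_d$ be the cell with $\rho=\emptyset$ and an index for $f_d$, whose $W$ consists of

- the singletons that contradict $f_d$, and
- the finite functions $\eta$ that are not $T$-functions and such that, for some $k$ and some $s$ tried in step $k$, we have $\eta=\eta[s]$ and all arguments of $\eta$ exceed $|\sigma_k|$.

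The cells $c_d$ form a list. We check that it is sound on $S$.

If some step $k$ never ends, then any $\psi$ that fits $c_d$ is a $T$-function on the arguments above $|\sigma_k|$. Since $T$ has no path, $\psi$ is finite and so is not in $S$.

If every step ends, then $f_d\in R$, and only pieces of $f_d$ fit $c_d$. So $c_d$ is again sound. In this case $f_d$ itself fits $c_d$. Indeed, let $\eta=\eta[s]$ be a piece of $f_d$ with $s\le s_k$ and with all arguments above $|\sigma_k|$. It omits the places filled with the value $s_k$. So it is a piece of the $T$-function chosen in step $k$.

The machine of this list is therefore strong on $S$ and identifies every total $f_d$. By (T2), some machine identifies all these functions together with $D$. Choose $d$ so that this machine is $G_d$.

For this $d$ every step ends. At step $k$, let $\tau^0,\tau^1\in D$ witness that $D$ meets $T$ above $\sigma_k0$ and above $\sigma_k1$. If no continuation of $u_k$ drawn from $\tau^b\cup\{*\}$ changes the output, then $G_d$ converges on $\tau^b$ to $G_d(u_k)$. This cannot hold for both $b$, because $G_d$ identifies both functions and they contradict each other. So the search succeeds.

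Hence $f_d$ is total. The $u_k$ combine to an enumeration of $f_d$ on which $G_d$ changes its output infinitely often. This contradicts the choice of $G_d$. □

The statement that $D$ meets $T$ above every string is $\Pi^0_2$ relative to $D$, uniformly in $T$. If $S=F$, Lemma 5 makes it equivalent to the existence of a path. So a $\Sigma^1_1$-complete set is arithmetical in $D$, which proves part 2.

For part 1, choose a recursive $Q$ such that
$$a\in\emptyset'''\iff\exists m\,\forall x\,\exists y\ Q(a,m,x,y).$$
Let $T_a$ consist of the empty string and all $(m,y_0,\dots,y_{r-1})$ such that $Q(a,m,x,y_x)$ holds for each $x<r$. If $a\in\emptyset'''$, this tree has a recursive path. Otherwise it has no path.

By Lemma 5, $\emptyset'''$ is $\Pi^0_2$ relative to $D$. So its complement, and hence every $\Pi^0_3$ set, is r.e. in $D'$. This applies to $\emptyset''$ and to its complement, giving $\emptyset''\le_T D'$. Then $\emptyset'''$ is r.e. in $D'$ as well, and so $\emptyset'''\le_T D'$. If $D\le_T A$, it follows that $\emptyset'''\le_T A'$. ∎

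## 5. Test Sets of Infinite Functions

For $R_{01}$ and $P_\infty$ there are test sets with simple descriptions, once infinite members are allowed. Call $\psi\in P_\infty$ *sparse* if there are $j$ and $m$ such that
$$\Phi_j(x)\le x'\ \text{ and }\ \phi_j(x)=\psi(x)\quad\text{whenever }m\le x<x'\text{ and }x,x'\in\operatorname{domain}(\psi).\tag{4}$$
Let $D_{\rm sparse}$ be the set of sparse functions.

**Theorem 3.**

1. $D_{\rm hole}$ is a test set for $R_{01}$.
2. $D_{\rm sparse}$ is a test set for $P_\infty$.

**Proof.** 1. For (T1), let $M$ identify $D_{\rm hole}$, and let $f\in R_{01}$ fit a cell $(\rho,W,e)$ of its list. Given $x$, choose an index $j$ for $f$ that exceeds $x$ and all arguments of $\rho$. Deleting the value at $j$ from $f$ leaves a member of $D_{\rm hole}$, which fits the cell by (2). Hence $\phi_e(x)=f(x)$. As $x$ was arbitrary, $\phi_e=f$.

For (T2), let $M$ be strong on $R_{01}$. For each cell $c$ of its list, let $W^*$ consist of the finite functions that have no total 0-1 valued extension fitting $c$. By König's lemma $W^*$ is r.e., and a partial function has such an extension exactly when none of its pieces is in $W^*$. Put $c^*=(\emptyset,W^*,e)$, where $e$ is the index of $c$.

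Every member of $R_{01}$ that fits $c$ fits $c^*$. Also $c^*$ is sound on $R_{01}\cup D_{\rm hole}$, because every total 0-1 valued extension of a member of this set is recursive.

For each string $\sigma$, add a cell with index $|\sigma|$ that is fit by the functions that contain $\sigma$ and are undefined at $|\sigma|$. No total function fits any of these. Each member of $D_{\rm hole}$ fits exactly one, and that one is right for it. The machine of the combined list satisfies (T2).

2. For (T1), let $M$ identify $D_{\rm sparse}$, and let $\psi=\phi_j\in P_\infty$ fit a cell $(\rho,W,e)$ of its list. Choose effectively $x_0<x_1<\cdots$ in the domain of $\psi$ with $x_{n+1}\ge\Phi_j(x_n)$. Given $p\in\psi$, the function
$$\rho\cup\{p\}\cup\{(x_n,\psi(x_n)):n\ge0\}$$
is sparse and fits the cell. Hence $p\in\phi_e$, and so $\psi\subseteq\phi_e$.

For (T2), take a cell for each $j$, each $m$, and each finite function $\tau$ with arguments below $m$. It is fit by the functions that satisfy (4) and whose pairs with argument below $m$ belong to $\tau$. This defines a cell, since a violation can be recognized from one or two pairs. Its program follows $\tau$ below $m$ and $\phi_j$ from $m$ on.

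By (4), such a cell is right for every infinite function that fits it. Every sparse function fits one of them. Merge these cells with the list of the given strong machine, and take the machine of the result. ∎

## 6. Applications

**1.** Given a recursive operator $\mathcal O$ mapping $R$ into $R$, a function $f\in R$ is *$\mathcal O$-honest* if some program $i$ for $f$ has $\Phi_i(x)\le\mathcal O(f)(x)$ for almost all $x$. By [1, Theorem 5], a set $C\subseteq R$ can be identified by a machine strong on $R$ exactly when all its members are $\mathcal O$-honest for one such $\mathcal O$.

Theorem 1 turns this into a statement about arbitrary machines. There is a fixed set $D$ of finite functions such that, for every $C\subseteq R$, the set $C\cup D$ can be identified if and only if all members of $C$ are $\mathcal O$-honest for one such $\mathcal O$. This is the counterpart, for operators, of the corollary to Theorem 3 of [1].

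**2.** Let $D$ be a test set for $R$, and let $C_1,C_2\subseteq R$. If $C_1\cup D$ and $C_2\cup D$ can be identified, then so can $C_1\cup C_2\cup D$, by (1) and the union theorem. So the non-union phenomenon of [1] disappears when $D$ is added, and no class of recursive functions identified by a machine strong on $R$ is lost.

**3.** A list sound on $R_{01}$ becomes sound on $R$ when each $W$ is enlarged to reject values above 1. So by Theorem 3, a set $C\subseteq R_{01}$ can be identified by a machine strong on $R$ if and only if $C\cup D_{\rm hole}$ can be identified.

## 7. Open Problems

**①** The machine $M'$ of Theorem 1 uses finitely much information beyond $M$. Does $R$ have a test set of finite functions for which $M'$ can be found effectively from a strong $M$?

**②** Which oracles compute a test set of finite functions for $F$?

**③** The lower bound in Theorem 2 uses (T1), a condition on individual machines. Does it remain true if $D$ is required only to satisfy (1)?

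## 8. Conclusion

Strongness on $S$ restricts what a machine may do on functions it fails to learn. Theorem 1 shows that, for identification by extension, its effect on what can be learned is exactly that of adding a fixed set of finite functions to the task. That set is trivial to identify, since a machine need only store its data. For $R$, $P_\infty$ and $F$, however, Theorem 2 shows that deciding membership in a test set of finite functions is highly unsolvable.
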